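# Finding a Random Graph from Epidemic Cascades Seen at Few Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that only $k=n^{\varepsilon}$ of the $n$ nodes of a network ever report an infection. We ask how many cascades it takes to recover the *entire* graph, including the nodes that are never seen. The reporting nodes are random. The graph is uniformly random with prescribed degrees between $3$ and a constant, and has branching factor $b$.

Consider subcritical independent cascades with transmission probability $p$, one hidden random seed, and times measured from the start of the cascade. If $1/\varepsilon$ is not an integer, we show that the answer is, up to powers of $\log n$,
$$n\,(n/k)^{\gamma\lceil 1/\varepsilon\rceil},\qquad \gamma=\log(1/p)/\log b .$$
The exponent therefore jumps at each of $k=n^{1/2},n^{1/3},n^{1/4},\dots$ Above this number of cascades, a polynomial-time algorithm recovers the graph exactly. Below it, every estimator gets a constant fraction of the edges wrong.

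If $p$ is a known, small enough constant and all degrees exceed $\lceil1/\varepsilon\rceil$, the same number of cascades suffices *without infection times*. Under these conditions, polynomially many cascades also suffice when nodes are seeded independently at a known rate, with between $1$ and $n/\mathrm{polylog}\,n$ expected seeds per cascade.

## 1 Introduction

An epidemic leaves evidence about the network that carried it. Netrapalli and Sanghavi [11] quantified this for the independent cascade model. Under correlation decay, they find the parents of a node of degree $d$ once it has been infected $O(d^2\log n)$ times. Their method splits the problem into one problem per node. As they point out, this requires the whole trajectory of the epidemic to be recoverable from the data.

Often most of the trajectory is missing:

*(a) disease surveillance* relies on a few sentinel sites;

*(b) computer worms* are logged by a few monitored hosts;

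*(c) messages on private platforms* are visible only to a panel of volunteers.

**Structure learning with hidden nodes:** With $n^\varepsilon$ observers, a typical node is at distance of order $\log n$ from the nearest one. Almost no edge has an observed endpoint, so the nodes themselves must be inferred. For small $\varepsilon$, even the region between a node and its closest observers contains many cycles. We show that on random graphs exact recovery is nevertheless possible for every $\varepsilon>0$. For subcritical single-seed cascades and non-integer $1/\varepsilon$, we determine its cost up to logarithmic factors.

### 1.1 Summary of Our Results

All results concern random graphs with prescribed degrees in $[3,\Delta]$ and $k=\lceil n^\varepsilon\rceil$ random observers. Put $s=\lfloor1/\varepsilon\rfloor+1$ and $m_*=n(n/k)^{\gamma s}$.

**(a) Learning from infection times:** With one random seed per cascade and a known starting time, $m_*\,\mathrm{polylog}\,n$ cascades suffice for exact recovery in polynomial time. The edge probabilities may be any unknown numbers in $[p,1]$ (Theorem 1).

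**(b) Learning without infection times:** Suppose all edges have the same known, small probability $p$, and all degrees are at least $s+1$. Then the same bound holds when we see only which observers were infected. We also give a larger bound for the independent seeding of [11], at rates up to $1/\mathrm{polylog}\,n$ (Theorem 2).

**(c) Lower bounds:** Suppose cascades are subcritical, have one seed and have a common edge probability $p$, and that $1/\varepsilon$ is not an integer. Then $m_*/\mathrm{polylog}\,n$ cascades do not allow even approximate recovery, with or without times (Theorem 3). So where (b) also applies, infection times are worth at most a polylogarithmic factor.

### 1.2 Related Work

**Learning graphs from cascades:** The sample bounds of [11] were followed by those of [1, 13]. Without infection times, there are guarantees for trees [2] and for bounded-degree graphs [7]. All of these observe every node. For permanently hidden nodes, message-passing methods [9, 16] have been tested numerically, for instance with a quarter of the nodes hidden. They come with no sample bound for recovering the hidden structure.

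**Graphs with latent nodes:** The closest work is that of Anandkumar, Hassidim and Kelner [3]. They approximately recover a sparse Erdős–Rényi graph from shortest-path delays among about $n^{5/6}$ participants. They also show that their pairwise measurements cannot succeed with fewer than about $\sqrt n$ participants. Anandkumar and Valluvan [4] learn latent graphical models on graphs of large girth, again from pairwise statistics. A cascade can reach several observers at once, and in our setting $\sqrt n$ is only the first of infinitely many thresholds.

**Techniques:** Describing a hidden point by its distances to observers is standard in inverse boundary problems [8] and in graph reconstruction [10]. Pachter and Speyer [12] reconstruct trees from the sizes of their subtrees. Our potential-function argument follows the closure method of Shelah and Spencer [15]. For many seeds we use the classical Mayer expansion [6, Ch. 5].

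## 2 System Model

Fix $\Delta\ge3$ and $\varepsilon,p\in(0,1)$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

**Graph:** Prescribe degrees $\deg(v)\in[3,\Delta]$ with even sum $D$. The network $G=(V,E)$ is a uniformly random simple graph with these degrees. Its branching factor is
$$b=\frac1D\sum_v\deg(v)(\deg(v)-1)\in[2,\Delta-1].$$
We write $d(u,v)$ for distance and $B(v,\ell)$ for the ball of radius $\ell$.

We use two known facts. First, $G$ is a uniform pairing of $D$ half-edges conditioned to be simple, and this event has probability bounded away from zero [5]. Second, $G$ is connected w.h.p. [17].

**Independent cascade model:** The seeds are infected at time $0$. A node $u$ infected at some time makes one attempt on each susceptible neighbor $v$. The attempt succeeds independently with probability $p_{uv}$, and then $v$ is infected one step later. Let $T_v\in\{0,1,\dots,\infty\}$ be the infection time of $v$.

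Under *single seeding*, the seed is one uniformly random node. Under *independent seeding*, each node is a seed with probability $p_{init}$.

**Observation model:** A uniformly random set $O$ of $k=\lceil n^\varepsilon\rceil$ nodes, the *sensors*, is chosen once. We observe $m$ independent cascades. A *timed* observation is $(T_i)_{i\in O}$. An *untimed* observation is $\{i\in O:T_i<\infty\}$.

**Problem description:** An algorithm *recovers* $G$ if it outputs a graph isomorphic to $G$ by a map that fixes each sensor. Our algorithms know $n,\varepsilon,\Delta$ and $b$.

**Interpreting the results:** Define
$$s=\lfloor1/\varepsilon\rfloor+1,\qquad \gamma=\frac{\log(1/p)}{\log b},\qquad \tau=\log_b\frac nk,\qquad m_*=n\Big(\frac nk\Big)^{\gamma s}=n\,p^{-s\tau}.$$
Here $s$ is the least integer with $s\varepsilon>1$, so it takes $s$ sensors to give each node a distinctive address. The sensors nearest to a typical node are at distance about $\tau$. Thus $m_*$ is roughly the number of cascades after which each node has seeded one that reaches $s$ of them.

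**Counting subgraphs:** For a connected graph $H$ with $e(H)$ edges, let $c(H)=e(H)-|V(H)|+1$ be its cycle rank. Both the upper and the lower bounds use the next lemma, proved in Appendix A.

**Lemma 1.** *(a) Consider graphs with $e<\log^2n$ edges, grown from a root by attaching $\lambda$ paths of new nodes and then inserting $c$ further edges. The expected number of such rooted subgraphs of $G$, with $q$ sensors marked in them, is*
$$O(1)\cdot n^{1-c}\,b^{e}\,(k/n)^{q}(\log n)^{5(\lambda+c+q)}.$$
*(b) Any $f$ given pairs of nodes are all edges with probability $O\big((6\Delta^2/n)^f\big)$.*

## 3 Learning from Infection Times

Our algorithm walks on the hidden graph. It represents a node by the set of sensors near it, and from this set it computes the sets of the node's neighbors.

Put $w=\log^{C_0}n$ and $t=\lceil\tau+\log_bw\rceil$. The *signature* of a node $x$ is $\sigma(x)=O\cap B(x,t)$. For an ordered edge $vx$, put
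$$\operatorname{core}(v,x)=\{i\in\sigma(x):d(v,i)\ne t\}.$$

We write $X\lesssim Y$ if $X\le Y\log^an$ for large $n$, where $a$ depends on $\varepsilon$ and $\Delta$ but not on $C_0$. Only finitely many such exponents occur. We choose $C_0=C_0(\varepsilon,\Delta)$ so that all these factors, and $\log^2n$, are below $w^{1/100}$.

**Queries:** The algorithm uses the data only to accept or reject three kinds of queries about sensors.

- $\mathrm{Dist}(i,y)$ asks whether $d(i,y)\le t$.
- $\mathrm{Ball}_\ell(Q,y)$ takes $Q\in O^{s-1}$ and $\ell\in\{t-1,t,t+1\}$. It is *forced* if some node $x$ has $Q\subseteq B(x,t)$ and $y\in B(x,\ell)$.
- $\mathrm{Step}(Q',j,y)$ takes $Q'\in O^{s-2}$. It is *forced* if some edge $vx$ has $Q'\subseteq B(v,t)$, $j\in B(x,t-1)$ and $y\in B(x,t)$.

When $s=2$, the only $Q'$ is the empty tuple. A collection of answers is *valid* if the following hold for all ordered edges $vx$.

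**(V1)** Every Dist query is answered correctly, and every forced query is accepted.

**(V2)** For each $\ell$, and all but $O(1)$ sensors $y$ with $d(x,y)>\ell$, the query $\mathrm{Ball}_\ell(Q,y)$ is rejected for $\gtrsim w^{s-1}$ tuples $Q\in\operatorname{core}(v,x)^{s-1}$.

**(V3)** There are $\gtrsim w$ sensors $j$ with $d(x,j)=t-1$ and the following property. For all but $\lesssim1$ sensors $y$ with $d(v,y)=t+1\le d(x,y)$, the query $\mathrm{Step}(Q',j,y)$ is rejected for $\gtrsim w^{s-2}$ tuples $Q'\in\sigma(v)^{s-2}$.

A query may be accepted because of a distant, irrelevant node. The algorithm therefore decides by vote. For $A\subseteq O$, let
$$N_\ell(A)=\{y\in O:\ \mathrm{Ball}_\ell(Q,y)\text{ is rejected for fewer than }w^{s-5/4}\text{ tuples }Q\in A^{s-1}\}.$$

> **Algorithm 1: Neighbors$(A)$**
>
> 1. Set $A^-=N_{t-1}(A)$ and $A^+=N_{t+1}(A)$.
> 2. For each $j\in A$, let $E_j$ consist of $A^-$ and those $y\in A^+\setminus A$ for which $\mathrm{Step}(Q',j,y)$ is rejected for fewer than $w^{s-9/4}$ tuples $Q'\in A^{s-2}$.
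> 3. Set $P_j=N_t(E_j)$. Call $j$ *consistent* if $|E_j\setminus P_j|\le w^{1/2}$.
> 4. Return each $P_j$ for which at least $w^{1/2}$ consistent $j'$ satisfy $|P_j\triangle P_{j'}|\le w^{1/3}$.

> **Algorithm 2: Walk**
>
> 1. Compute $\sigma(i)$ for every sensor $i$ by Dist queries.
> 2. Run breadth-first search from one of these sets, using Neighbors. Treat two sets as the same node if they differ in at most $4w^{1/3}$ elements.
> 3. Give the label $i$ to the node matching $\sigma(i)$, and output the graph.

**Proposition 1.** *W.h.p. over $G$ and $O$, Algorithm 2 recovers $G$ in polynomial time from any valid collection of answers.*

The proof is in Appendix B. With timed observations, we accept a query if at least one cascade shows the corresponding pattern:

| Query | Pattern |
|---|---|
| $\mathrm{Dist}(i,y)$ | $T_i=0$ and $T_y\le t$ |
| $\mathrm{Ball}_\ell(Q,y)$ | $T_i\le t$ for all $i\in Q$, and $T_y\le\ell$ |
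| $\mathrm{Step}(Q',j,y)$ | $T_i\le t+1$ for all $i\in Q'$, $T_j\le t-1$, and $T_y\le t$ |

**Theorem 1.** *Assume single seeding, timed observations, and $p_{uv}\ge p$ in both directions of every edge. There is $C=C(\varepsilon,\Delta,p)$ such that if*
$$m\ge m_*\log^Cn,$$
*then Algorithm 2 recovers $G$ w.h.p., in time polynomial in $n$ and $m$.*

The proof is in Appendix C.

**Remarks:**

*(a)* No correlation decay is needed, and the $p_{uv}$ may be chosen adversarially given $G$ and $O$.

*(b)* The proof uses only two properties of the epidemic. It crosses at most one edge per step, and it traverses any given $e$-edge tree rooted at the seed at full speed with probability at least $p^e$. So it also covers the random delays of [11, §3.1], provided a delay of one step has probability at least $p$.

## 4 Learning without Infection Times

Now let $p_{uv}=p$ on all edges. Each edge is tried at most once, so the infected set is the union of the seeds' clusters in bond percolation with parameter $p$. For $S\subseteq O$, let $\mathcal C$ be the cluster of a member of $S$, and put
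$$\mu(S)=\mathbb E\big[\,|\mathcal C|\,\mathbf 1\{S\subseteq\mathcal C\}\big],$$
where $|\mathcal C|$ counts nodes. For the sets that matter, $\mu(S)$ reveals the size of the smallest tree containing $S$. This replaces the clock.

Under single seeding, all of $S$ is infected with probability $\mu(S)/n$. We let $\widehat\mu(S)$ be $n$ times the observed frequency of this event. Under independent seeding, we let $\widehat\mu(S)$ be the empirical joint cumulant of the infection indicators of $S$, divided by $p_{init}$.

Give each query a budget $r$:

- $r=t$ for Dist;
- $r=(s-1)t+\ell$ for $\mathrm{Ball}_\ell$;
- $r=r_*$ for Step, where $r_*=st$ if $s\ge3$ and $r_*=2t-1$ if $s=2$.

If $S$ is the set of sensors in the query, we accept it when
$$\widehat\mu(S)\ge\theta_r/2,\qquad \theta_r:=(r+1)p^r.$$

**Theorem 2.** *There is $p_0=p_0(\varepsilon,\Delta)>0$ with the following property. Assume untimed observations, degrees at least $s+1$, and a known common edge probability $p\le p_0$. Then for some $C=C(\varepsilon,\Delta,p)$, Algorithm 2 recovers $G$ w.h.p., in time polynomial in $n$ and $m$, in each of these cases:*

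*(a) single seeding, and $m\ge m_*\log^Cn$;*

*(b) independent seeding with known $p_{init}\le\log^{-C}n$, and $m\,p_{init}\ge(n/k)^{2\gamma s}\log^Cn$.*

The proof is in Appendix D.

## 5 Lower Bounds

Hidden nodes have no labels, so we allow the estimator the best possible relabeling. Some edges then come for free. For example, a random regular graph is Hamiltonian w.h.p. [14], so a fixed cycle matches $n$ of its edges. Below $m_*$, no estimator matches substantially more than $n$ edges, although $G$ has at least $3n/2$.

**Theorem 3.** *Fix $\alpha,\eta>0$, and suppose $1/\varepsilon$ is not an integer. Assume single seeding, timed observations, and a common edge probability $p$ with $bp\le1-\alpha$. There is $C=C(\varepsilon,p)$ such that the following holds whenever*
$$m\le m_*/\log^Cn .$$
*For any estimator that outputs a graph $\widehat G$ with $n$ nodes and at most $\Delta n/2$ edges, w.h.p. no relabeling of $\widehat G$ shares $(1+\eta)n$ edges with $G$. The estimator may know $p$ and the degree sequence.*

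*Proof.* We show that the data can be described with $O(n)$ bits. The *record* of a cascade is its list of infected sensors with their times. Put $\Lambda=\lfloor\log^2n\rfloor$.

*Cascades are small.* Reveal the pairing while exploring the seed's cluster. During the first $\Lambda$ steps, each examined half-edge produces at most $\Delta$ new ones, with conditional mean at most $bp(1+o(1))\le1-\alpha/2$. By Azuma's inequality, the cluster reaches $\Lambda$ nodes with probability $\exp(-\Omega(\Lambda))$. Since $m$ is polynomial in $n$, w.h.p. no cascade does so. Each record is then one of at most $(k\Lambda+1)^\Lambda=\exp(O(\log^3n))$ possibilities.

*Few distinct records occur.* Since $(s-1)\varepsilon<1$, there are at most $(k\Lambda+1)^{s-1}=n^{1-\Omega(1)}$ records with fewer than $s$ sensors.

For a record with $q\ge s$ sensors, choose an infector for each infected non-seed node, and keep only the paths from the seed to the sensors. This rooted tree determines the record, and it is grown from at most $q$ paths. A given rooted tree with $e$ edges arises in some cascade with probability at most
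$$\min\{1,\,mp^e/n\}\le(mp^e/n)^{1/\gamma}=(m/n)^{1/\gamma}b^{-e},$$
because $\gamma\ge1$. By Lemma 1(a), the expected number of distinct such trees with $e<\Lambda$ is at most
$$O(1)\sum_{e<\Lambda}\sum_{q\ge s}q\,n\,(k/n)^q(\log n)^{10q}(m/n)^{1/\gamma}=O\big(n(\log n)^{10s+2-C/\gamma}\big).$$
For large $C$, w.h.p. at most $n/\log^3n$ distinct records occur. The multiset of records then lies in a family of size $\exp(O(n))$ that depends only on $O$.

*Counting.* Given the multiset, the order of the records is uniform, whatever $G$ is. So we may regard $\widehat G$ as a function of the multiset, of $O$, and of independent randomness. Fix the last two. On the event above, $\widehat G$ is one of $\exp(O(n))$ graphs listed independently of $G$. By Lemma 1(b), each of them succeeds with probability at most
$$n!\cdot2^{\Delta n}\cdot O\big((6\Delta^2/n)^{(1+\eta)n}\big)=\exp(-\eta n\log n+O(n)).$$
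A union bound finishes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, the number of cascades necessary and sufficient to recover $G$ is, up to powers of $\log n$,*
$$n^{\,1+\gamma(1-\varepsilon)\lceil1/\varepsilon\rceil}.$$
*If the assumptions of Theorem 2 on $p$ and the degrees also hold, the same is true for untimed observations.*

For example, take timed cascades on a random cubic graph with $p=1/4$, so that $\gamma=2$. The exponent is $2.96$ at $\varepsilon=0.51$ and $4.06$ at $\varepsilon=0.49$.

## 6 Summary and Discussion

A random graph with bounded degrees of at least $3$ can be recovered exactly from $n^\varepsilon$ of its nodes. In the setting of Corollary 1, the cost is set by the number of sensors needed to address a node. The results are asymptotic, and we have not optimized the logarithmic factors. Several cases remain open.

**Transition points:** When $1/\varepsilon$ is an integer, Theorems 1 and 2 hold, but we have no matching lower bound.

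**Correlation decay:** Theorem 1 covers supercritical cascades, but Theorem 3 does not. We do not know the exponent there.

**Many seeds:** We do not claim that Theorem 2(b) is optimal, and it does not reach constant $p_{init}$.

**Observation model:** Without times we need a common, small edge probability and degrees at least $s+1$. With times none of this is needed, and we do not know whether the difference is inherent.

## A The Random Graph

**Idea:** Take $s$ typical sensors at distance $t$ from $x$. They are joined through $x$ by a tree with about $st$ edges. Joining $s$ unrelated nodes takes about $(s-1)\log_bn$ edges, which is more precisely because $s\varepsilon>1$. So every small tree joining these sensors should pass near $x$.

**Roadmap:** Lemma 2 bounds the density of small subgraphs. Lemmas 3 and 4 describe the surroundings of a node. Lemma 5 makes the idea above precise, and Lemma 6 uses it to find the tuples required by (V2) and (V3).

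Put $L=\log_bn$, $\delta=s\varepsilon-1\in(0,\varepsilon]$ and $R=\lfloor\delta\tau/(100s)\rfloor$. For large $n$,
$$\min\{t,\ L-t,\ (s-1)L-st\}\ge99sR,\qquad t-\tau=o(R),\qquad L=O(R).\tag{1}$$

An *$S$-tree* is a tree that contains $S$ and has all its leaves in $S$. A tree is *short* if it has at most $st+R$ edges. We use two elementary facts about a connected graph $H$.

**(E1)** If a tree $F$ meets $H$ and $F\cap H$ has $h+1$ components, then $c(H\cup F)=c(H)+h$. This follows by counting nodes and edges.

**(E2)** Two paths with the same ends differ by an element of the cycle space. So $H$ has at most $2^{c(H)}$ paths between two given nodes, and at most $2^{s\,c(H)}$ $S$-trees when $|S|\le s$.

### A.1 Sparsity

*Proof of Lemma 1.* We work in the pairing. Conditioning on simplicity costs a constant factor.

(a) The root has $n$ choices. Each attached path has at most $(e+1)^2$ choices of starting node and length $\ell$. Its half-edges then have at most $\Delta(bD)^{\ell-1}D$ choices, since an inner node uses an ordered pair of its half-edges. Each further edge has at most $\Delta^2(e+1)^2$ choices. The $e$ pairs are all present with probability at most $(D-2e)^{-e}\le2D^{-e}$. The marks contribute at most $((e+1)k/n)^q$. Multiply these bounds and use $D\ge n$.

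(b) We may assume $f\le D/2$. The probability is at most $\Delta^{2f}/\prod_{j<f}(D-2j-1)$. The denominator is at least $\prod_{j<f}(D/2-j)\ge(D/6)^f$. ∎

For a connected subgraph $H$ with a set $Y$ of marked sensors, define
$$\phi=e(H)-L\,c(H)-\tau|Y|.$$

**Lemma 2.** *For each constant $M$, w.h.p. $\phi\ge-3L/2$ whenever $H$ has at most $ML$ edges, $M$ leaves and $M$ marks. In particular, every connected subgraph with at most $ML$ edges has cycle rank at most $M+2$.*

*Proof.* Write $c=c(H)$. A spanning tree of $H$ has at most $M+2c$ leaves. By Lemma 1, the expected number of marked subgraphs with given parameters is at most $b^{L+\phi}(\log n)^{O(M+c)}$.

If $c\le2M+4$ and $\phi<-3L/2$, this is at most $n^{-1/2+o(1)}$. If $c>2M+4$, then $b^{L+\phi}\le n^{-c/2}$. The sum over all parameters is therefore $o(1)$. For the last claim, delete leaves until none remain, and take $Y=\emptyset$. ∎

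**Descent:** We apply Lemma 2 as follows. Start with an unmarked path of length at most $(s+2)L$, possibly a single node. Enlarge it in steps, keeping it connected. Suppose each step adds at most $2sL$ edges, $s$ leaves and $s$ marks, and lowers $\phi$ by at least $R/2$.

Then there are at most $J$ steps, where $J$ is any constant exceeding $2(s+4)L/R$. Indeed, $J$ does not depend on $M$, so we can choose $M$ large enough to cover $J+1$ steps and apply Lemma 2. The final graph has $O(\log n)$ nodes and cycle rank $O(1)$.

### A.2 The Surroundings of a Node

Delete $x$ from the subgraph induced on $B(x,6sR)$. Each remaining component $Z$ defines a *side* at $x$. This side is the set of nodes within distance $t+4sR$, in $G-x$, of a neighbor of $x$ in $Z$. The *side of* a neighbor $z$ is the one defined by its component. A sensor is *ambiguous* at $x$ if it lies in the sides of two different components.

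**Lemma 3.** *W.h.p. the following hold for all nodes $x,x'$.*

*(a) $B(x,6sR)$ induces a graph of cycle rank at most $1$. Hence there are at least $\deg(x)-1$ sides at $x$.*

*(b) $B(x,t-R)$ contains $O(1)$ sensors.*

*(c) Only $O(1)$ sensors are ambiguous at $x$.*

*(d) If $d(x,x')>2R$, then $|\sigma(x)\cap\sigma(x')|=O(1)$.*

*(e) Only $O(1)$ paths of length at most $t+R$ join $x$ to $x'$.*

*Proof.* (a) Two edges outside a breadth-first tree, together with the tree paths to their ends, would give $\phi\le24sR+2-2L<-3L/2$.

(b) Use descent from $x$. Adding a geodesic to an unmarked sensor in the ball, and marking it, changes $\phi$ by at most $t-R-\tau\le-R/2$.

For (c) and (d), each step marks a new sensor $y$ and adds two paths from $H$ to $y$, each of length at most $t+4sR+1$. If the cycle rank grows, then by (1) the change in $\phi$ is at most
$$2(t+4sR+1)-L-\tau\le-R.$$
Otherwise the new edges form a single path from some $z\in H$ to $y$, possibly trivial, which is a final segment of both added paths. It suffices to show that this segment has length at most $t-R$.

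(c) Start from $x$, and use paths that leave $x$ into different components. Then $z\ne x$. One of the two paths takes more than $6sR$ steps to reach $z$, since otherwise the two components would be joined. So the segment has length at most $t-2sR$.

(d) We may assume $d(x,x')\le2t$. Start from a geodesic between $x$ and $x'$, and use geodesics from each of them to $y$. One of $d(x,z)$ and $d(x',z)$ exceeds $R$, as required.

(e) Start from one such path. Adding another that is not already contained in $H$ raises the cycle rank, so it changes $\phi$ by at most $t+R-L\le-R$. When the descent stops, $H$ contains all these paths. Apply (E2). ∎

**Lemma 4.** *W.h.p. the following hold for every node $x$.*

*(a) $|O\cap B(x,t+1)|\lesssim w$.*

*(b) For every neighbor $z$ and $\ell\in\{t-1,t\}$, there are $\gtrsim w$ sensors $i$ with $d(x,i)=\ell$ and $d(z,i)=\ell-1$. They lie in the side of $z$.*

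*(c) $|\sigma(x)\setminus\sigma(x')|\gtrsim w$ for every $x'\ne x$.*

*Proof.* Explore the pairing breadth-first from $x$. Let $h_\ell$ be the number of unpaired half-edges at level $\ell$ when that level's turn comes. Let $h'_\ell$ count those that belong to descendants of $z$. Put $a=\lceil10\log_2\log n\rceil$.

By Lemma 3(a), every node up to level $a$ has at least one child, and all but two have at least two. Hence
$$\log^9n\le h'_a\le h_a\le\Delta^{a+1}\lesssim1.$$

While fewer than $n^{1-\varepsilon/4}$ nodes are discovered, each pairing hits a discovered node with conditional probability at most $n^{-\varepsilon/5}$. Otherwise it finds a new node, whose degree minus one is at most $\Delta$ and has conditional mean $b+O(n^{-\varepsilon/5})$.

Outside an event of probability $n^{-\omega(1)}$, Chernoff's bound allows at most $\log^2n+n^{-\varepsilon/6}h_\ell$ hits at level $\ell$, each wasting two half-edges. With the same exception, Azuma's inequality gives
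$$h_{\ell+1}=b\,h_\ell\,(1+O(\log^{-2}n)),\qquad h'_{\ell+1}=b\,h'_\ell\,(1+O(\log^{-2}n)).$$
This needs $h'_\ell\ge\log^9n$ and $h_\ell\lesssim h'_\ell$, which the recursion preserves. Over $O(\log n)$ levels, the error factors multiply to $1+o(1)$. So $b^\ell\lesssim h'_\ell\le h_\ell\lesssim b^\ell$ for $a\le\ell\le t+1$, and the number of discovered nodes stays below $n^{1-\varepsilon/4}$.

Level $\ell$ has at most $h_{\ell-1}$ nodes and at least $h'_\ell/\Delta$ descendants of $z$. Since $w\le(k/n)b^t\le\Delta w$, Chernoff's bound for the random set $O$ and a union bound over $x,z$ give (a) and (b).

For (c), if $d(x,x')>2R$, use (b) and Lemma 3(d). Otherwise let $z$ follow $x$ on a geodesic to $x'$. There are $\gtrsim w$ unambiguous sensors $i$ at distance $t$ from $x$ in a side other than that of $z$. A path of length at most $t$ from $x'$ to such an $i$ would avoid $x$, and would put $i$ in the side of $z$. So $i\notin\sigma(x')$. ∎

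### A.3 Short Trees Pass through the Center

**Lemma 5.** *There is a constant $K=K(\varepsilon)$ such that w.h.p. the following holds whenever $d(x,y)\ge t$. Consider tuples $Q$ of $s-1$ sensors whose distances from $x$ lie in $[t-1,t+1]$. All but $\lesssim w^{s-2}$ of them are* rigid for $(x,y)$, *which means that $S=Q\cup\{y\}$ has $s$ elements and:*

*(i) there are at most $K$ short $S$-trees;*

*(ii) in any short tree containing $S$, the path between two members of $S$ that share no side at $x$ passes through $x$.*

*Proof.* If $d(x,y)>(s+2)L$, no short tree contains $S$, and only tuples with repeated entries need to be excluded. So assume $d(x,y)\le(s+2)L$.

Fix a breadth-first tree rooted at $x$. The *leg* of a sensor is its tree path from $x$, and its *gate* is the node of the leg at depth $R$. Its *tail* is the part of the leg from the gate onward, which has at least $t-2R$ edges.

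Call $Q$ *free* of a subgraph $H$ if its tails, with their gates removed, are disjoint from each other and from $H$. Let $H_Q$ be the union of $H$ and the legs of $Q$. If $Q$ is free, its tails are pendant paths of $H_Q$.

*The descent.* Start with $H$ equal to a geodesic from $x$ to $y$. Suppose some free $Q$ has a short $S$-tree $F\not\subseteq H_Q$. Replace $H$ by $H_Q\cup F$ and mark $Q$. We check that this lowers $\phi$ by at least $R$.

Passing to $H_Q$ and marking $Q$ raises $\phi$ by at most $(s-1)(t+1-\tau)=o(R)$. Let $F\cap H_Q$ have $h+1$ components, and let $F$ have $f$ edges outside $H_Q$. By (E1), adding $F$ changes $\phi$ by $f-hL$. We have $h\ge1$, because the only connected subgraph of $F$ containing $S$ is $F$ itself.

If $h\ge s-1$, then $f-hL\le st+R-(s-1)L\le-2R$ by (1).

If $1\le h\le s-2$, we claim that $F\cap H_Q$ has at least $(s-h)(t-2R)$ edges. Let $\beta$ be the number of tails not wholly contained in $F$. The sensor at the end of such a tail lies in a component of $F\cap H_Q$ confined to that tail, below its gate. These components are distinct and miss $y$, so $\beta\le h$.

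- If $\beta<h$, then at least $s-h$ tails lie wholly in $F$, which proves the claim.
- If $\beta=h$, the one remaining component contains $y$ and all $s-1-h\ge1$ complete tails. It therefore contains a path from $y$ to a gate. This path has at least $t-R$ edges and uses no edge of a tail, which again proves the claim.

Thus $f\le ht+2sR$, and $f-hL\le t-L+2sR\le-2R$.

The descent therefore stops, at a graph $H$ with $O(\log n)$ nodes. For every $Q$ free of this $H$, all short $S$-trees lie in $H_Q$.

*Most tuples are free.* If the tail of $i$ meets $H$ at a node $z$ below the gate, then $i\in B(z,t-R)$. By Lemma 3(b), there are $O(\log n)$ such sensors. If two tails meet below their gates, they share their node at depth $R+1$. By Lemma 3(b) again, each sensor has $O(1)$ such partners. With Lemma 4(a), this leaves $\lesssim w^{s-2}$ tuples that are not free.

*Free tuples are rigid.* By Lemma 2, $c(H_Q)=O(1)$, so (E2) gives (i).

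For (ii), we may prune the tree to an $S$-tree $F$. Then $F\subseteq H_Q$, so $F$ contains each tail as a pendant path. Deleting the tails, but not the gates, leaves a tree $F^\circ$ containing $y$, with
$$e(F^\circ)\le st+R-(s-1)(t-2R)=t+(2s-1)R.$$
Take $i\in Q$, and let $z$ follow $x$ on its leg. Then $i$ is in the side of $z$.

If the $F$-path from $i$ to $y$ avoids $x$, then $y$ is within $R+e(F^\circ)$ of $z$ in $G-x$. So $y$ is in the side of $z$ too.

Now suppose the $F$-path from $i$ to another $i'\in Q$ avoids $x$. The three $F$-distances among $y$ and the two gates sum to at most $2e(F^\circ)$. The two that involve $y$ are each at least $t-R$. So the gates are within $4sR$ of each other in $F$. Hence $i'$ is within $t+4sR$ of $z$ in $G-x$, and it shares a side with $i$. ∎

Enlarge $K$ to cover Lemma 3(e) as well. For $t\le r\le st+1$, call $S$ *$r$-small* if some tree with at most $r$ edges contains it. Call $S$ *$r$-large* if it is not $r$-small and at most $K$ $S$-trees have fewer than $r+R$ edges.

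**Lemma 6.** *W.h.p. the following hold for every ordered edge $vx$.*

*(a) For $\ell\in\{t-1,t,t+1\}$ and all but $O(1)$ sensors $y$ with $d(x,y)>\ell$, there are $\gtrsim w^{s-1}$ tuples $Q\in\operatorname{core}(v,x)^{s-1}$ with this property: in any short tree containing $Q\cup\{y\}$, the path from the first entry of $Q$ to $y$ is longer than $t+\ell$.*

*(b) There are $\gtrsim w$ sensors $j$ with $d(x,j)=t-1$ such that, for all but $\lesssim1$ sensors $y$ with $d(v,y)=t+1\le d(x,y)$, there are $\gtrsim w^{s-2}$ tuples $Q'\in\sigma(v)^{s-2}$ with this property: in any short tree containing $Q'\cup\{j,y\}$, the path from $j$ to $y$ has at least $2t$ edges.*

*If all degrees are at least $s+1$, the tuples can be chosen so that $Q\cup\{y\}$ is also $((s-1)t+\ell)$-large in (a), and $Q'\cup\{j,y\}$ is also $r_*$-large in (b).*

*Proof.* (a) Each side at $x$ contains $\gtrsim w$ unambiguous members of $\operatorname{core}(v,x)$ at distance $t$ from $x$. For the side of $v$, use Lemma 4(b) with $z=v$. In any other side, an unambiguous sensor at distance $t$ from $x$ is at distance $t+1$ from $v$, because a shorter path from $v$ would avoid $x$.

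Let $y$ be unambiguous at $x$. Draw the entries of $Q$ from these sensors, using sides that do not contain $y$. If degrees are at least $s+1$, there are at least $s$ sides, and we use a different one for each entry. By Lemma 5, $\gtrsim w^{s-1}$ of these tuples are rigid for $(x,y)$.

For a rigid tuple, the path in question passes through $x$, so its length is at least $t+d(x,y)>t+\ell$. If the entries lie in different sides, all pairwise paths pass through $x$. The $s$ paths from $x$ are then edge-disjoint, and the tree has more than $(s-1)t+\ell$ edges. Largeness follows from Lemma 5(i).

(b) Let $\mathcal J$ be the set of sensors that are at distance $t-1$ from $x$, lie in a side at $x$ other than that of $v$, and are unambiguous at both $x$ and $v$. Then $|\mathcal J|\gtrsim w$. As in (a), each $j\in\mathcal J$ has $d(v,j)=t$. So at $v$, it lies in the side of $x$.

Let $y$ be as in the statement and unambiguous at both $x$ and $v$. A geodesic from $v$ to $y$ avoids $x$. So at $x$, the sensor $y$ lies in the side of $v$ and shares no side with $j$.

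Let $\mathcal Q_y$ be the family of $(s-2)$-tuples of sensors at distance $t$ from $v$ and unambiguous at $v$. If degrees are at least $s+1$, also require the entries to lie in different sides at $v$, excluding the side of $x$ and the side containing $y$. In either case $|\mathcal Q_y|\gtrsim w^{s-2}$.

Call $j$ *bad* for $y$ if, for at least half of the $Q'\in\mathcal Q_y$, the tuple $(j,Q')$ fails to be rigid for $(x,y)$ or for $(v,y)$. By Lemma 5, each $y$ has $\lesssim1$ bad $j$. There are $\lesssim w$ choices of $y$. By averaging, at least half of the $j\in\mathcal J$ are bad for only $\lesssim1$ sensors $y$. We keep these $j$, and use the tuples that are rigid for both pairs.

For such a tuple, the path from $j$ to $y$ passes through $x$. It has at least $(t-1)+(t+1)=2t$ edges. For $s=2$, this also gives $r_*$-largeness.

Now let $s\ge3$, with degrees at least $s+1$. By rigidity at $v$, the tree contains $v$. Its paths from $v$ to the entries of $Q'$ are edge-disjoint from each other and from the subtree spanning $\{v,j,y\}$.

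That subtree has at least $2t+1$ edges. If $v$ is off the path from $j$ to $y$, it needs at least one edge beyond that path. If $v$ is on the path, the path has length at least $d(j,v)+d(v,y)=2t+1$. So the whole tree has at least $st+1$ edges, and Lemma 5(i) gives $r_*$-largeness. ∎

## B Proof of Proposition 1

Call $A$ a *name* of $x$ if $|A\triangle\sigma(x)|\le2w^{1/3}$. By Lemma 4(c), two names differ in at most $4w^{1/3}$ elements exactly when they name the same node. Since $G$ is connected, it suffices to prove two things about Neighbors$(A)$ when $A$ is a name of $v$. It returns only names of neighbors of $v$, and it returns a name of each neighbor.

**Voting.** Let $A\subseteq O$ have size $\lesssim w$. We claim that
$$|A\setminus\sigma(x)|\le2w^{1/2}\ \Longrightarrow\ O\cap B(x,\ell)\subseteq N_\ell(A),\tag{2}$$
and that, for any neighbor $u$ of $x$,
$$|\operatorname{core}(u,x)\setminus A|\le2w^{1/2}\ \Longrightarrow\ |N_\ell(A)\setminus B(x,\ell)|=O(1).\tag{3}$$
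In (2), a rejected tuple must have an entry outside $\sigma(x)$, by (V1). There are $\lesssim w^{s-3/2}$ such tuples, which is below the threshold $w^{s-5/4}$. In (3), condition (V2) supplies $\gtrsim w^{s-1}$ rejected tuples. Only $\lesssim w^{s-3/2}$ of them lie outside $A^{s-1}$, so the threshold is exceeded.

Now let $A$ be a name of $v$. By (2) and (3), $A^\pm$ equals $O\cap B(v,t\pm1)$ together with $O(1)$ extra sensors. In particular $|E_j|\lesssim w$.

**Only neighbors are returned.** Let $j\in A\cap\sigma(v)$, and let $x$ be any neighbor of $v$ with $d(x,j)\le t-1$. Such an $x$ exists. Take $y\in\operatorname{core}(v,x)$.

If $d(v,y)<t$, then $y\in A^-$. Otherwise $d(v,y)=t+1$, so $y\in A^+$, and $\mathrm{Step}(Q',j,y)$ is forced for every $Q'\in\sigma(v)^{s-2}$. The number of rejections is then $0$ if $s=2$, and $\lesssim w^{s-8/3}$ if $s\ge3$. Both are below $w^{s-9/4}$. Hence
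$$\operatorname{core}(v,x)\setminus E_j\subseteq A\setminus\sigma(v),$$
and (3) gives $|P_j\setminus\sigma(x)|=O(1)$.

If $j$ is also consistent, then $|E_j\setminus\sigma(x)|\le w^{1/2}+O(1)$. By (2), $\sigma(x)\subseteq P_j$, and so
$$|P_j\triangle\sigma(x)|=O(1).\tag{4}$$
A returned set is within $w^{1/3}$ of $P_{j'}$ for at least $w^{1/2}$ consistent $j'$. At most $2w^{1/3}$ of these $j'$ lie outside $\sigma(v)$. Applying (4) to one that lies inside shows that the returned set names a neighbor of $v$.

**Every neighbor is returned.** Fix a neighbor $x$. Of the sensors $j$ supplied by (V3), $\gtrsim w$ lie in $A$. All of them lie in $\sigma(v)$.

For such a $j$, consider $y\in E_j\setminus\sigma(x)$. Apart from $2w^{1/3}+O(1)$ sensors, we have $y\notin A^-$ and $d(v,y)=t+1$. Apart from $\lesssim1$ more, (V3) supplies $\gtrsim w^{s-2}$ rejected tuples. All but a vanishing fraction of these lie in $A^{s-2}$, which contradicts $y\in E_j$. Therefore $|E_j\setminus\sigma(x)|\le3w^{1/3}$.

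By (2), $\sigma(x)\subseteq P_j$, so $j$ is consistent and (4) holds. As there are $\gtrsim w$ such $j$, their sets $P_j$ pass the test in step 4.

Finally, Neighbors is called $n$ times, and each call inspects $k\,\mathrm{polylog}\,n$ answers. ∎

## C Proof of Theorem 1

For a forced query, take the node $x$ from its definition. For a true query $\mathrm{Dist}(i,y)$, take $x=i$. A shortest-path tree from $x$ to the sensors of the query has at most $s(t+1)$ edges.

Draw the outcomes of all attempts in advance. The required pattern appears if $x$ is the seed and all edges of this tree succeed. This has probability at least $p^{s(t+1)}/n$, and
$$p^{-s(t+1)}\le(\Delta^2wn/k)^{\gamma s}.$$
So for large $C$, the pattern is missed in all $m$ cascades with probability at most $\exp(-\log^2n)$. There are $O(k^s)=O(n^2)$ queries, and a false Dist query is never accepted. Hence (V1) holds w.h.p.

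Conversely, suppose a cascade with seed $u$ shows the pattern of a query. Then $d(u,i)\le T_i$ for every sensor $i$. So a shortest-path tree from $u$ to the sensors of the query is short.

For $\mathrm{Ball}_\ell(Q,y)$, this tree joins the first entry of $Q$ to $y$ within $t+\ell$ steps. For $\mathrm{Step}(Q',j,y)$, it joins $j$ to $y$ within $2t-1$ steps. The tuples of Lemma 6 are therefore always rejected, which gives (V2) and (V3). Proposition 1 completes the proof. ∎

## D Proof of Theorem 2

The sensor set of a forced query, or of a true Dist query, is $r$-small for its budget $r$. The sets in Lemma 6 are $r$-large, and so are false Dist pairs, by Lemma 3(e). By Proposition 1, it suffices to accept all $r$-small sets and reject all $r$-large sets.

**Lemma 7.** *If $p\le p_0(\varepsilon,\Delta)$ and $n$ is large, then $\mu(S)\ge\theta_r$ when $S$ is $r$-small, and $\mu(S)\le\theta_r/4$ when $S$ is $r$-large.*

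*Proof.* An $r$-small set lies in a tree with exactly $r$ edges, because $G$ is connected. This tree is open with probability $p^r$, which gives the first bound.

Given that a tree $F$ is open, its cluster has expected size at most $(e(F)+1)/(1-\Delta p)\le2(e(F)+1)$. At most $(3\Delta)^f$ trees with $f$ edges contain a given node. Summing over $S$-trees, for $r$-large $S$ we get
$$\mu(S)\le2K(r+R)p^{r+1}+2\sum_{f\ge r+R}(f+1)(3\Delta p)^f .$$
The first term is at most $4Kp\,\theta_r$. The second is $O(\log n)\,p^r(3\Delta)^{r+R}p^R$. Since $r=O(R)$, this is $o(p^r)$ when $p_0$ is small enough. Take also $p_0\le1/(20K)$. ∎

### D.1 Single Seeding

The number of cascades that infect all of $S$ is binomial with mean $m\mu(S)/n$. For large $C$ we have $m\theta_r/n\ge\log^2n$. Lemma 7, Chernoff's bound and a union bound over the queries prove part (a). ∎

### D.2 Independent Seeding

Write $\pi=p_{init}$. Let $I_i$ indicate that $i$ is infected, and let $\kappa(S)$ be the joint cumulant of $(I_i)_{i\in S}$. In this subsection, constants may depend on $p$.

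**Lemma 8.** *If $p\le p_0(\varepsilon,\Delta)$, then w.h.p. every nonempty $S\subseteq O$ with $|S|\le s$ satisfies*
$$|\kappa(S)-\pi\mu(S)|\le\pi^2(\log n)^{O(1)}\big(\mu(S)+p^{st+1}\big).$$

*Proof.* For a connected subgraph $X$, let $P(X)$ be the probability that $X$ is an open cluster. Let $g(X)=1-(1-\pi)^{|X|}$ be the probability that it contains a seed.

Put $\psi(X,X')=0$ if $X$ and $X'$ share a node. Otherwise put $\psi(X,X')=(1-p)^{-e(X,X')}$, where $e(X,X')$ counts the edges of $G$ between them. Grouping the members of a set $A$ by their clusters gives
$$\mathbb E\prod_{i\in A}I_i=\sum_{\mathcal P}\ \sum_{(X_U\supseteq U)_{U\in\mathcal P}}\ \prod_{U}g(X_U)P(X_U)\prod_{\{U,U'\}}\psi(X_U,X_{U'}),$$
where $\mathcal P$ ranges over the partitions of $A$.

Write $\psi=1+(\psi-1)$, expand the last product over graphs on the blocks, and group by connected components. The result has the form of the moment–cumulant relation, which determines cumulants uniquely. So $\kappa(S)$ is given by the same sum for $A=S$, with the last product replaced by
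$$\Psi=\sum_{\Gamma\text{ connected graph on }\mathcal P}\ \prod_{UU'\in\Gamma}\big(\psi(X_U,X_{U'})-1\big).$$
We view each inner sum as an expectation over clusters drawn from independent copies of the percolation.

*Large clusters.* A cluster has more than $f$ nodes with probability at most $(3\Delta p)^f$. Also $g(X)\le\pi|X|$ and
$$|\Psi|\le2^{s^2}(1-p)^{-s\Delta\sum_U|X_U|}.$$
Choose $p_0$ so that $3\Delta p(1-p)^{-s\Delta}\le1/4$. For a large constant $M_1$, the terms with at least two blocks and $\sum_U|X_U|>M_1L$ then total at most $\pi^2p^{st+1}$ in absolute value.

*One block.* This term is $\mathbb E[g(\mathcal C)\mathbf 1\{S\subseteq\mathcal C\}]$. Since $|g(X)-\pi|X||\le\pi^2|X|^2$, the same tail bound shows that it differs from $\pi\mu(S)$ by at most $\pi^2(M_1L\,\mu(S)+p^{st+1})$.

*Several small clusters.* Here $\prod_Ug(X_U)\le(\pi M_1L)^2$. The factor $\Psi$ vanishes unless the nodes of the clusters together induce a connected subgraph of $G$. By Lemma 2, that subgraph has cycle rank $O(1)$. Thus disjoint clusters have $O(1)$ edges between them, and $\Psi=O(1)$.

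In this case, the clusters together with fewer than $s$ further edges contain an $S$-tree $F$ with at most $M_1L$ edges. By (E1), each $F\cap X_U$ has $O(1)$ components. Each component is a subtree of $F$ with at most $s$ leaves, so it is determined by at most $s$ nodes.

Given $F$, there are therefore $(\log n)^{O(1)}$ possibilities for the list $(F\cap X_U)_U$. For each of them, the listed edges are open in their respective copies with probability at most $p^{e(F)-s}$. So these terms total at most
$$\pi^2(\log n)^{O(1)}\sum_{F}p^{e(F)},$$
where the sum is over $S$-trees with at most $M_1L$ edges.

This last sum is the expected number of such trees that are open in one percolation. A cluster with at most $M_2L$ nodes contains $O(1)$ $S$-trees, by Lemma 2 and (E2). Larger clusters contribute at most $(3\Delta)^{M_1L+1}(3\Delta p)^{M_2L-1}$, which is below $p^{st+1}$ for a large constant $M_2$. Hence the sum is $O(\mu(S))+p^{st+1}$. ∎

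We can now prove part (b). If $\pi\le\log^{-C}n$ with $C$ large, Lemmas 7 and 8 give
$$\kappa(S)/\pi\ge(1-o(1))\theta_r\ \text{ for $r$-small }S,\qquad \kappa(S)/\pi\le(1/4+o(1))\theta_r\ \text{ for $r$-large }S.$$

For nonempty $A$, the moment $\mathbb E\prod_{i\in A}I_i$ is at most $\pi\,\mathbb E|\mathcal C|\le2\pi$. By Bernstein's inequality, its empirical value errs by more than $\pi p^{st+1}$ with probability at most
$$2\exp\big(-\Omega(m\pi p^{2st+2})\big).$$
Under the assumed bound on $m\pi$, this is $n^{-\omega(1)}$.

The cumulant is a fixed polynomial in moments that lie in $[0,1]$. So w.h.p., for all queries at once,
$$|\widehat\mu(S)-\kappa(S)/\pi|=O(p^{st+1})=o(\theta_r).$$
Every $r$-small set is accepted and every $r$-large set is rejected. This proves part (b). ∎
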